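# A short proof of the asymptotic normality of a reduced-bias estimator of the Conditional Tail Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deme, Girard and Guillou (2015) obtained Brownian bridge expansions and normal limits for two estimators of the Conditional Tail Expectation, one based on the Hill estimator and one with a least squares bias correction. We give a short proof of these results in their original setting: a continuous distribution with extreme value index $\gamma\in(1/2,1)$, a second-order condition with $\rho<0$, an intermediate sequence with $\sqrt kA(n/k)=O(1)$, and any consistent estimator of $\rho$. Splitting the true risk at the random threshold reduces the error to classical central limit theorems. No approximation of empirical or quantile processes is used. The Brownian form follows by coupling whenever its terms are defined, that is, when the negative part of the loss is square integrable.

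**Keywords:** Bias correction, conditional tail expectation, heavy-tailed distribution, order statistics, Rényi representation.

## 1 Introduction

A risk measure summarizes a loss distribution by a single amount. Let $X$ be a loss with continuous distribution function $F$ and quantile function $Q$, and fix $\alpha\in(0,1)$. The Value-at-Risk is $Q(\alpha)$, and the Conditional Tail Expectation (CTE) is the mean loss beyond it:
$$\mathbb C_\alpha=\mathbb E\big(X\mid X>Q(\alpha)\big)=\frac1{1-\alpha}\int_\alpha^1Q(s)\,ds .$$

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$, with empirical distribution function $F_n$ and empirical quantile function $Q_n$. Brazauskas *et al.* (2008) studied the estimator obtained by substituting $Q_n$ for $Q$ when $\mathbb E X^2<\infty$. This excludes Pareto-type tails with index $\gamma\in(1/2,1)$. For such tails one extrapolates beyond $X_{n-k,n}$, as Peng (2001) did for the mean, and uses an estimator of the form
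$$\widetilde{\mathbb C}_{n,\alpha}(\Theta)=\frac1{1-\alpha}\left\{\int_\alpha^{1-k/n}Q_n(s)\,ds+\frac kn\,X_{n-k,n}\,\Theta\right\}.\tag{1}$$
Necir *et al.* (2010) took $\Theta^H=1/(1-\widehat\gamma^H)$, where
$$\widehat\gamma^H=\frac1k\sum_{j=1}^kZ_j,\qquad Z_j=j\,(\log X_{n-j+1,n}-\log X_{n-j,n}),$$
is the estimator of Hill (1975). Deme *et al.* (2015) identified the resulting asymptotic bias and removed it by another choice of $\Theta$.

Their proof rests on the weighted approximation of Csörgő *et al.* (1986). It imports a Gaussian approximation of the integral in (1) from Necir *et al.* (2010), and approximations of the tail estimators from Deme *et al.* (2013). The covariances of the Gaussian terms are then computed pair by pair. Related estimators are treated along the same route by Brahimi *et al.* (2013) and Laidi *et al.* (2020).

Our aim is to prove the theorems of Deme *et al.* (2015) without these tools. Two observations suffice.

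* If $\mathbb C_\alpha$ is split at the *random* level $F(X_{n-k,n})$, the integral in (1) contributes a centred, conditionally i.i.d. sum. The tail contributes weighted sums of exponential variables independent of it.
* The errors in the exponential regression model for the $Z_j$ have uniformly negligible partial sums. One summation by parts then handles both the kernel weights and the estimation of $\rho$.

The devices involved have a history. Conditioning a trimmed sum on its trimming points goes back at least to Stigler (1973); see Griffin and Pruitt (1989) for intermediate trimming and Oliveira *et al.* (2025) for a recent use. The regression model is due to Feuerverger and Hall (1999) and Beirlant *et al.* (1999). Beirlant *et al.* (2002) justified it by bounding weighted sums of its errors, and our Lemma 2 is a variant of their argument. The bound used at the level $\alpha$ is the usual one for the Vervaat process, as in Brazauskas *et al.* (2008). What we add is the decomposition of Lemma 1 and the short proof that results from combining it with these ideas.

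The statements are given in Section 2 and proved in Section 3. For finite sample behavior we refer to Deme *et al.* (2015).

## 2 Main results

All four results below are due to Deme *et al.* (2015). They require a second-order condition on $\mathbb U(t)=Q(1-1/t)$.

**Condition $(\mathcal R_{\mathbb U})$.** *For some $\rho<0$ and some function $A$ that tends to $0$ and is ultimately of one sign,*
$$\lim_{t\to\infty}\frac{\log\mathbb U(tx)-\log\mathbb U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0 .$$

We write
$$a_n=\sqrt k\,\mathbb U(n/k),\qquad\lambda_n=\sqrt kA(n/k),\qquad\Delta_n(\Theta)=\frac{n(1-\alpha)}{a_n}\big(\widetilde{\mathbb C}_{n,\alpha}(\Theta)-\mathbb C_\alpha\big),$$
and work under the following assumption.

**Assumption (H).** *$F$ is continuous and satisfies $(\mathcal R_{\mathbb U})$ with $\gamma\in(1/2,1)$. Moreover $k\to\infty$, $k/n\to0$ and $\lambda_n=O(1)$.*

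### 2.1 Asymptotics of the Hill-based estimator

For a Brownian bridge $\mathbb B_n$ and an absolutely continuous kernel $K$ on $[0,1]$, put
$$I_n(K)=\sqrt{\frac nk}\int_0^1s^{-1}\,\mathbb B_n(1-sk/n)\,d(sK(s)).$$
As in the original statement, kernels are cut off at $1$, so $d(sK(s))$ includes the mass $-K(1)$ at $s=1$. With $\mathbf 1$ the constant kernel, define
$$\mathbb W_{n,1}=-\frac{\int_0^{1-k/n}\mathbb B_n(s)\,dQ(s)}{\sqrt{k/n}\;Q(1-k/n)},\qquad
\mathbb W_{n,2}=-\frac\gamma{1-\gamma}\sqrt{\frac nk}\,\mathbb B_n(1-k/n),\qquad
\mathbb W_{n,3}=\frac\gamma{(1-\gamma)^2}I_n(\mathbf 1).$$
The integral in $\mathbb W_{n,1}$, started at $\varepsilon>0$, is a Gaussian variable whose variance is that of $X$ clipped to $[Q(\varepsilon),Q(1-k/n)]$. Hence $\mathbb W_{n,1}$ exists, as a mean square limit, exactly when $\mathbb E[\min(X,0)^2]<\infty$. This condition is implicit in the original statement and holds for nonnegative losses. The corollaries do not need it.

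**Theorem 1.** *Assume (H) and $\mathbb E[\min(X,0)^2]<\infty$. Then*
$$\Delta_n(\Theta^H)\overset{\mathcal D}=b\,\lambda_n+\mathbb W_{n,1}+\mathbb W_{n,2}+\mathbb W_{n,3}+o_{\mathbb P}(1),\qquad b=\frac{\gamma\rho}{(1-\rho)(\gamma+\rho-1)(1-\gamma)^2}.$$

**Corollary 1.** *Assume (H) and $\lambda_n\to\lambda$. Then*
$$\Delta_n(\Theta^H)\xrightarrow{\mathcal D}\mathcal N\left(b\lambda,\ \frac{\gamma^4}{(2\gamma-1)(1-\gamma)^4}\right).$$

### 2.2 Bias reduction by least squares

Put $u_j=j/(k+1)$ and, for $r<0$,
$$L_r(u)=\kappa(r)\Big(u^{-r}-\frac1{1-r}\Big),\qquad\kappa(r)=\frac{(1-2r)(1-r)^2}{r^2}.$$
Direct integration gives
$$\int_0^1L_r=0,\qquad\int_0^1L_r(u)\,u^{-r}du=1,\qquad\int_0^1L_r^2=\kappa(r).\tag{2}$$
Given an estimator $\widehat\rho$, the least squares estimators of $A(n/k)$ and $\gamma$ are
$$\widehat A=\frac1k\sum_{j=1}^kL_{\widehat\rho}(u_j)Z_j,\qquad\widehat\gamma^{LS}=\widehat\gamma^H-\frac{\widehat A}{1-\widehat\rho}.$$
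Thus $\widehat\gamma^{LS}$ has kernel $K_{\widehat\rho}$, where $K_r=\mathbf 1-L_r/(1-r)$. The reduced-bias estimator of the CTE is (1) with
$$\Theta^{LS}=\frac1{1-\widehat\gamma^{LS}}\left(1-\frac{\widehat A}{\widehat\gamma^{LS}+\widehat\rho-1}\right).$$

**Theorem 2.** *Assume (H), $\mathbb E[\min(X,0)^2]<\infty$ and $\widehat\rho\xrightarrow{\mathbb P}\rho$. Then*
$$\Delta_n(\Theta^{LS})\overset{\mathcal D}=\mathbb W_{n,1}+\mathbb W_{n,2}+\mathbb W_{n,4}+\mathbb W_{n,5}+o_{\mathbb P}(1),$$
*where*
$$\mathbb W_{n,4}=\frac{\rho\gamma^2}{(\gamma+\rho-1)(1-\gamma)^2}I_n(K_\rho),\qquad\mathbb W_{n,5}=-\frac{(1-\gamma)(1-\rho)}{\gamma+\rho-1}\mathbb W_{n,3}.$$

**Corollary 2.** *Assume (H) and $\widehat\rho\xrightarrow{\mathbb P}\rho$. Then*
$$\Delta_n(\Theta^{LS})\xrightarrow{\mathcal D}\mathcal N\left(0,\ \frac{\gamma^4(\gamma-\rho)^2}{(2\gamma-1)(1-\gamma)^4(\gamma+\rho-1)^2}\right).$$

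The theorems are identities in law, so the particular construction of $\mathbb B_n$ is immaterial. Ours differs from that of Csörgő *et al.* (1986). It couples the sample with a single bridge for which both expansions hold as equalities.

## 3 Proofs

Assumption (H) is in force throughout. Let $q(s)=Q(1-s)$, and let $\xi_1<\dots<\xi_n$ be the ordered values of the uniform variables $1-F(X_i)$. Then $X_{n-j+1,n}=q(\xi_j)$ almost surely. Put
$$V=\xi_{k+1},\qquad N_n=\frac{k-nV}{\sqrt k},\qquad A_n=A(n/k).$$
We discard without comment events whose probability tends to zero. In particular, we assume $V<1-\alpha$ and $q(V)>0$.

We use three classical facts on uniform order statistics (see David and Nagaraja, 2003, Chapter 2).

**(a)** The variables $E_j=j\log(\xi_{j+1}/\xi_j)$, $j\le k$, are i.i.d. standard exponential and independent of $(\xi_{k+1},\dots,\xi_n)$. This is the Rényi representation.

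**(b)** Given $V$, the ratios $(\xi_j/V)_{j\le k}$ are an ordered uniform sample on $(0,1)$, and $(\xi_j)_{j\ge k+2}$ is an ordered uniform sample on $(V,1)$.

**(c)** $V$ has the law of $\Gamma_{k+1}/\Gamma_{n+1}$, where the $\Gamma_m$ are partial sums of i.i.d. standard exponentials. Since $\Gamma_{n+1}/n=1+O_{\mathbb P}(n^{-1/2})$ and $k/n\to0$, it follows that $N_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.

We also use two deterministic facts (de Haan and Ferreira, 2006, Appendix B).

**(d)** The function $q$ is regularly varying at $0$ with index $-\gamma$. As $\gamma>1/2$, we have $vq(v)^2\to\infty$ when $v\to0$, so $\sqrt n=o(a_n)$. By Karamata's theorem, $\int_v^{1-\alpha}q^2\sim vq(v)^2/(2\gamma-1)$.

**(e)** The function $|A|$ is regularly varying with index $\rho$. By Theorem B.2.18 of that book, there is $A_0\sim A$ such that, for all $\varepsilon,\delta>0$, all large $t$ and all $x\ge1$,
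$$\left|\frac{\log\mathbb U(tx)-\log\mathbb U(t)-\gamma\log x}{A_0(t)}-\frac{x^\rho-1}\rho\right|\le\varepsilon x^{\rho+\delta}.$$

By (c) and regular variation, $q(V)/q(k/n)$ and $A(1/V)/A_n$ tend to $1$ in probability. Taking $\delta=-\rho$ in (e) and recalling that $A_n=O(k^{-1/2})$, we get
$$R(s):=\log\frac{s^\gamma q(Vs)}{q(V)}=A_n\frac{s^{-\rho}-1}\rho+o_{\mathbb P}(k^{-1/2})\quad\text{uniformly in }s\in(0,1].\tag{3}$$
The quantity that $\Theta$ has to estimate is
$$\theta_n:=\frac{\int_0^Vq}{Vq(V)}=\int_0^1s^{-\gamma}e^{R(s)}ds=\frac1{1-\gamma}+\frac{A_n}{(1-\gamma)(1-\gamma-\rho)}+o_{\mathbb P}(k^{-1/2}).\tag{4}$$

Finally, let $c=Q(\alpha)$ and $h=(q-c)_+$. The function $\mu(v)=(1-v)^{-1}\int_v^1h$ is bounded by $\int_0^1h<\infty$. Define
$$S_n=\frac1{a_n}\sum_{j=k+2}^n\big(h(\xi_j)-\mu(V)\big),\qquad G_n(K)=\frac1{\sqrt k}\sum_{j=1}^kK(u_j)(E_j-1).$$

The first lemma applies to every estimator of the form (1).

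**Lemma 1.** *If $\sqrt k(\Theta-\theta_n)=O_{\mathbb P}(1)$, then*
$$\Delta_n(\Theta)=S_n+\frac{N_n}{1-\gamma}+\sqrt k\,(\Theta-\theta_n)+o_{\mathbb P}(1).$$

**Proof of Lemma 1.** The monotone function $Q_n-c$ changes sign at $F_n(c)$. Therefore
$$\left|\int_\alpha^{1-k/n}(Q_n-c)-\int_0^{1-k/n}(Q_n-c)_+\right|\le|F_n(c)-\alpha|\,|Q_n(\alpha)-c|=O_{\mathbb P}(n^{-1/2}),$$
because $F(c)=\alpha$ and $Q_n(\alpha)$ is tight. This gives the first of the following identities. The second comes from splitting $\int_0^{1-\alpha}q$ at $V$.
$$\begin{aligned}
n(1-\alpha)\widetilde{\mathbb C}_{n,\alpha}(\Theta)&=\sum_{j=k+1}^nh(\xi_j)+c\,\big(n(1-\alpha)-k\big)+k\,q(V)\,\Theta+O_{\mathbb P}(\sqrt n),\\
n(1-\alpha)\mathbb C_\alpha&=n(1-V)\mu(V)+c\,\big(n(1-\alpha)-nV\big)+nVq(V)\,\theta_n .
\end{aligned}$$
Subtracting,
$$a_n\Delta_n(\Theta)=a_nS_n+q(V)(k\Theta-nV\theta_n)+\Big[h(V)+(nV-k-1)\mu(V)+c(nV-k)+O_{\mathbb P}(\sqrt n)\Big].$$
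By (c) and (d), the bracket is $O_{\mathbb P}(q(k/n)+\sqrt n)=o_{\mathbb P}(a_n)$. It remains to write $k\Theta-nV\theta_n=k(\Theta-\theta_n)+\sqrt kN_n\theta_n$ and to divide by $a_n$. ∎

The second lemma treats the tail estimators.

**Lemma 2.** *We have*
$$\sqrt k\,(\widehat\gamma^H-\gamma)=\gamma G_n(\mathbf 1)+\frac{\lambda_n}{1-\rho}+o_{\mathbb P}(1),$$
*and, if $\widehat\rho\xrightarrow{\mathbb P}\rho$,*
$$\sqrt k\,\widehat A=\gamma G_n(L_\rho)+\lambda_n+o_{\mathbb P}(1).$$

**Proof of Lemma 2.** *Partial sums.* Put $R_j=R(\xi_j/V)$, so that $Z_j=\gamma E_j+j(R_j-R_{j+1})$. By (b) and the Glivenko–Cantelli theorem, $\max_{j\le k+1}|\xi_j/V-u_j|\to0$ in probability. As $s^{-\rho}$ is uniformly continuous on $[0,1]$, (3) gives, uniformly in $m\le k$,
$$\sum_{j\le m}(Z_j-\gamma E_j)=\sum_{j\le m}(R_j-R_{m+1})=\frac{A_n}\rho\Big(\sum_{j\le m}u_j^{-\rho}-m\,u_{m+1}^{-\rho}\Big)+o_{\mathbb P}(\sqrt k).$$
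Comparison with an integral shows that $m\,u_{m+1}^{-\rho}=(1-\rho)\sum_{j\le m}u_j^{-\rho}+O(1)$, also uniformly. Hence
$$Z_j-\gamma=\gamma(E_j-1)+A_nu_j^{-\rho}+e_j,\qquad\max_{m\le k}\Big|\sum_{j\le m}e_j\Big|=o_{\mathbb P}(\sqrt k).\tag{5}$$

*Fixed kernels.* Let $\|K\|=|K(1)|+\int_0^1|K'|$. For any real numbers $x_j$, summation by parts gives
$$\Big|\sum_{j\le k}K(u_j)x_j\Big|\le\|K\|\max_{m\le k}\Big|\sum_{j\le m}x_j\Big|.\tag{6}$$
Taking $x_j=e_j$, we obtain for each fixed $K$
$$D_n(K):=\frac1{\sqrt k}\sum_{j\le k}K(u_j)(Z_j-\gamma)=\gamma G_n(K)+\lambda_n\int_0^1K(u)u^{-\rho}du+o_{\mathbb P}(1).\tag{7}$$
The choice $K=\mathbf 1$ is the first assertion.

*Estimated kernel.* The derivative of $u^{-r}$ is a probability density on $(0,1)$, which is $L^1$-continuous in $r<0$ by Scheffé's lemma. Thus $\|L_{\widehat\rho}-L_\rho\|=o_{\mathbb P}(1)$. By (5) and Kolmogorov's inequality, the partial sums of $Z_j-\gamma$ are uniformly $O_{\mathbb P}(\sqrt k)$. So (6) yields $D_n(L_{\widehat\rho})=D_n(L_\rho)+o_{\mathbb P}(1)$.

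Since $\int_0^1L_{\widehat\rho}=0$, the Riemann sum bound gives $|\sum_{j\le k}L_{\widehat\rho}(u_j)|\le\|L_{\widehat\rho}\|=O_{\mathbb P}(1)$. Consequently $\sqrt k\widehat A=D_n(L_\rho)+o_{\mathbb P}(1)$, and we conclude by (7) and (2). ∎

The third lemma gives the joint limit of the four random terms.

**Lemma 3.** *The vector $\big(S_n,N_n,G_n(\mathbf 1),G_n(L_\rho)\big)$ converges in distribution to a vector of independent centred normal variables with variances $1/(2\gamma-1)$, $1$, $1$ and $\kappa(\rho)$.*

**Proof of Lemma 3.** Take any $v_n\sim k/n$ and condition on $V=v_n$. By (b), $a_nS_n$ is a sum of $n-k-1$ centred i.i.d. variables, bounded by $h(v_n)=o(a_n)$. By (d), its variance is
$$(n-k-1)\left\{\frac1{1-v_n}\int_{v_n}^1h^2-\mu(v_n)^2\right\}\sim\frac{nv_nq(v_n)^2}{2\gamma-1}\sim\frac{a_n^2}{2\gamma-1}.$$
Lindeberg's theorem therefore applies along every such sequence $v_n$. Since $nV/k\to1$ in probability,
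$$\mathbb E\big(e^{itS_n}\mid V\big)\xrightarrow{\mathbb P}e^{-t^2/(2(2\gamma-1))}.$$
As $N_n$ is a function of $V$, this and (c) give the joint limit of $(S_n,N_n)$.

By (a), that pair is independent of $E_1,\dots,E_k$. Lyapunov's theorem gives $G_n(K)\xrightarrow{\mathcal D}\mathcal N(0,\int_0^1K^2)$ for each fixed $K$. Apply this to linear combinations of $\mathbf 1$ and $L_\rho$, which are orthogonal by (2). ∎

The last lemma serves only to express the results in terms of bridges. It uses a consequence of Strassen's theorem: two sequences of random vectors with the same limit law can be coupled so that their difference tends to zero in probability (Dudley, 2002, Sections 11.6–11.7).

**Lemma 4.** *If $\mathbb E[\min(X,0)^2]<\infty$, the sample and $\mathbb B_n$ can be coupled, for each $n$, so that*
$$\big(\mathbb W_{n,1},\mathbb W_{n,2},I_n(\mathbf 1),I_n(L_\rho)\big)=\Big(S_n+N_n,\ \frac{\gamma N_n}{1-\gamma},\ G_n(\mathbf 1),\ G_n(L_\rho)\Big)+o_{\mathbb P}(1).$$

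**Proof of Lemma 4.** For $\varphi\in L^2(0,1)$, let $J(\varphi)$ be the Wiener integral of $\varphi$ against the bridge $x\mapsto-\mathbb B_n(1-x)$. These variables are jointly Gaussian and centred, with covariances $\int\varphi\psi-\int\varphi\int\psi$. Substituting $\mathbb B_n(1-x)=-J(\mathbb 1_{(0,x]})$ and using Fubini's theorem,
$$\mathbb W_{n,1}=J(f)+J(g),\qquad\mathbb W_{n,2}=\frac\gamma{1-\gamma}J(g),\qquad I_n(K)=J(g_K),$$
where
$$f=\sqrt{\frac nk}\,\frac q{q(k/n)}\mathbb 1_{(k/n,1)},\qquad g=\sqrt{\frac nk}\,\mathbb 1_{(0,k/n]},\qquad g_K(x)=g(x)\,(K-P)(nx/k),$$
and $P(y)=\int_y^1K(s)\,ds/s$.

Integration by parts gives the classical identities $\int_0^1P=\int_0^1K$ and $\int_0^1P^2=2\int_0^1PK$. Hence $\int g_K=\int g\,g_K=0$ and $\int g_K^2=\int_0^1K^2$. By polarization and (2), the functions $f,g,g_{\mathbf 1},g_{L_\rho}$ are orthogonal. By (d), their integrals tend to $0$ and their squared norms tend to $1/(2\gamma-1)$, $1$, $1$ and $\kappa(\rho)$.

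So $\big(J(f),J(g),J(g_{\mathbf 1}),J(g_{L_\rho})\big)$ has the same limit law as the vector of Lemma 3. Couple the two vectors by Strassen's theorem, then draw the sample and the bridge from their conditional laws given the respective vectors. ∎

**Proof of Theorem 1.** Observe that
$$b=\frac1{(1-\rho)(1-\gamma)^2}-\frac1{(1-\gamma)(1-\gamma-\rho)}.\tag{8}$$
A Taylor expansion of $\Theta^H=1/(1-\widehat\gamma^H)$, Lemma 2 and (4) thus give
$$\sqrt k\,(\Theta^H-\theta_n)=b\lambda_n+\frac\gamma{(1-\gamma)^2}G_n(\mathbf 1)+o_{\mathbb P}(1).$$
By Lemma 1,
$$\Delta_n(\Theta^H)=b\lambda_n+S_n+\frac{N_n}{1-\gamma}+\frac\gamma{(1-\gamma)^2}G_n(\mathbf 1)+o_{\mathbb P}(1).\tag{9}$$
Lemma 4 turns (9) into the stated expansion. ∎

**Proof of Corollary 1.** Relation (9) uses only (H). By Lemma 3, its limit is normal with mean $b\lambda$ and variance
$$\frac1{2\gamma-1}+\frac1{(1-\gamma)^2}+\frac{\gamma^2}{(1-\gamma)^4}=\frac{\gamma^4}{(2\gamma-1)(1-\gamma)^4}.\qquad∎$$

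**Proof of Theorem 2.** By Lemma 2, $\widehat\gamma^H-\gamma$ and $\widehat A$ are $O_{\mathbb P}(k^{-1/2})$. Since $\widehat\rho$ is consistent,
$$\Theta^{LS}-\Theta^H=-\frac{\widehat A}{(1-\rho)(1-\gamma)^2}+\frac{\widehat A}{(1-\gamma)(1-\gamma-\rho)}+o_{\mathbb P}(k^{-1/2}),$$
which equals $-b\widehat A+o_{\mathbb P}(k^{-1/2})$ by (8). Lemma 1 then gives $\Delta_n(\Theta^{LS})=\Delta_n(\Theta^H)-b\sqrt k\widehat A+o_{\mathbb P}(1)$. Inserting (9) and Lemma 2, the terms $b\lambda_n$ cancel:
$$\Delta_n(\Theta^{LS})=S_n+\frac{N_n}{1-\gamma}+\frac\gamma{(1-\gamma)^2}G_n(\mathbf 1)-b\gamma\,G_n(L_\rho)+o_{\mathbb P}(1).\tag{10}$$
On the Gaussian side, $K_\rho=\mathbf 1-L_\rho/(1-\rho)$ yields
$$\mathbb W_{n,4}+\mathbb W_{n,5}=\frac{\rho\gamma-(1-\gamma)(1-\rho)}{\gamma+\rho-1}\mathbb W_{n,3}-b\gamma\,I_n(L_\rho)=\mathbb W_{n,3}-b\gamma\,I_n(L_\rho).$$
The theorem follows from (10) and Lemma 4. ∎

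**Proof of Corollary 2.** Relation (10) uses only (H) and the consistency of $\widehat\rho$. By Lemma 3, its limit is centred normal. The variance is that of Corollary 1 plus $b^2\gamma^2\kappa(\rho)$, namely
$$\frac{\gamma^4}{(1-\gamma)^4}\left\{\frac1{2\gamma-1}+\frac{1-2\rho}{(\gamma+\rho-1)^2}\right\}=\frac{\gamma^4(\gamma-\rho)^2}{(2\gamma-1)(1-\gamma)^4(\gamma+\rho-1)^2}.\qquad∎$$
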